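# THE RANGE OF GAUSSIAN MOMENT ESTIMATES FOR WIENER–ITÔ INTEGRALS OF HIGH MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

> Let $Z$ be a $k$-fold Wiener–Itô integral whose symmetric kernel satisfies Major's condition $V_s\le R^{s-1}$, normalized so that $EZ^2=V_1^2$. Major proved a Gaussian bound on $EZ^{2M}$ for $M\le R^{-2/(k-1)}$, and Latała's theorem extends it to $M\le R^{-2}$. The constants in both results depend on $k$. We give examples that limit any improvement uniform in $k$, and prove that they are extremal up to an absolute factor in $M$ and a factor $e^{o(k)}$ in $R$. A Gaussian bound with an absolute constant holds for $MR^2\le 2^{-k-o(k)}$, and the base $2$ is best possible. If $R^2=a^{-k}$ with $a>2$ and $k\to\infty$, then the integrals of variance $1$ are asymptotically normal. As $a$ drops below $2,\ 3^{1/2},\ 4^{1/3},\dots$, the largest possible growth of the moments jumps to that of a product of $2,3,4,\dots$ independent normal variables.

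## 1. Introduction. Statement of the results.

This paper asks how far the moment estimates of Major [9] can be improved if their constants are not allowed to depend on the multiplicity of the integral. We begin with the notation.

Let $\mu_W$ be a white noise whose reference measure $\mu\ne0$ is non-atomic and $\sigma$-finite. For a symmetric function $f\in L^2(\mu^k)$, $k\ge2$, put

$$Z_f=\frac1{\sqrt{k!}}\int f(x_1,\dots,x_k)\,\mu_W(dx_1)\dots\mu_W(dx_k).$$

For a partition $P=\{A_1,\dots,A_s\}$ of $\{1,\dots,k\}$ write $|P|=s$ and

$$V_P(f)=\sup\int f\prod_{i=1}^s g_i(x_l,\ l\in A_i)\,d\mu^k,\qquad V_s(f)=\max_{|P|=s}V_P(f),$$

where the supremum is over functions $g_i$ of $L^2$-norm at most $1$. Then $EZ_f^2=V_1(f)^2$. For $0<R\le1$ let $\mathcal S(k,R)$ be the class of symmetric kernels that satisfy the condition of [9],

$$V_s(f)\le R^{s-1}\quad\text{for all }1\le s\le k. \tag{1.1}$$

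We study the quantity

$$L(k,R,M)=\sup_{f\in\mathcal S(k,R)}\left(EZ_f^{2M}\right)^{1/M},\qquad M=1,2,\dots$$

The corresponding expression for a standard normal variable has order $M$. Two results about $L$ are known.

**Theorem A** (Major [9]). *$L(k,R,M)\le C(k)\max(M,M^kR^2)$.*

**Theorem B** (Latała [6], combined with decoupling). *$L(k,R,M)\le C(k)\max_{1\le j\le k}M^jR^{2(j-1)}$.*

Thus the moments are of Gaussian type for $M\le R^{-2/(k-1)}$ by Theorem A, and for $M\le R^{-2}$ by Theorem B. The second statement was treated in [9] as a conjecture. It is true, and further proofs were given by Major [10], Lehec [7] and Aden-Ali [2]. Latała also proved a matching lower bound, so for fixed $k$ only the constant can be improved.

However, the range of Theorem A contains $M=2$ only if $R^2\le2^{-(k-1)}$. So the natural scale of $R$ is exponential in $k$. On this scale the factor $C(k)$ decides whether $Z_f$ resembles a normal variable at all. Our main result describes what happens there. Put

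$$\Psi_k(\rho,y)=\max_{1\le j\le k}\ y^j\min\left\{1,\ j^k\rho^{2(j-1)}\right\}.$$

**Theorem about the largest possible moments.** *There is an absolute constant $C$, and for every $\varepsilon>0$ there is a constant $C_\varepsilon$, such that*

$$\Psi_k\left(k^{-3}R,\ M/e\right)\ \le\ L(k,R,M)\ \le\ \Psi_k\left(C_\varepsilon e^{\varepsilon k}R,\ CM\right) \tag{1.2}$$

*for all $k\ge2$, $0<R\le1$ and $M=1,2,\dots$*

The $j$-th term of the lower bound comes from an integral that is close in distribution to a multiple of $\xi_1\cdots\xi_j$. Here and below $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables. The same methods give the following result.

**Theorem about normal approximation.** *If $f\in\mathcal S(k,R)$ and $EZ_f^2=1$, then for every $\varepsilon>0$*

$$d_{TV}(Z_f,\xi)\le C_\varepsilon e^{\varepsilon k}\,2^{k/2}R. \tag{1.3}$$

*The base $2$ cannot be replaced by a smaller number.*

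The meaning of (1.2) is best seen from two corollaries.

**Corollary about the Gaussian range.** *For every $0<\varepsilon<1$ there is a $c_\varepsilon>0$ such that*

$$L(k,R,M)\le CM\quad\text{if}\quad MR^2\le c_\varepsilon(2+\varepsilon)^{-k},$$

*with an absolute constant $C$. In the range $MR^2\le(2-\varepsilon)^{-k}$ the supremum of $L(k,R,M)/M$ grows at least exponentially in $k$.*

*Proof.* The first statement follows from (1.2) and the inequality $j^k\le2^{k(j-1)}$. The term $j=2$ of the lower bound gives

$$L(k,R,M)\ge e^{-2}M\min\left\{M,\ k^{-6}2^kMR^2\right\}. \tag{1.4}$$

For the second statement take $M=2^k$ and $MR^2=(2-\varepsilon)^{-k}$. ∎

Put $a_1=\infty$ and $a_j=j^{1/(j-1)}$ for $j\ge2$. These numbers decrease to $1$.

**Corollary about the thresholds.** *Let $s\ge1$ and $a_{s+1}<a<a_s$. There is a $c=c(a)>0$ such that for all sufficiently large $k$*

$$(M/e)^s\le L(k,a^{-k/2},M)\le(CM)^s\quad\text{for all }1\le M\le e^{ck},$$

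*with an absolute constant $C$.*

*Proof.* For $j\ge2$ we have $j^k\rho^{2(j-1)}=(a_j^k\rho^2)^{j-1}$. Hence for large $k$ the $s$-th term of the lower bound in (1.2) equals $(M/e)^s$. In the upper bound choose $\varepsilon$ and $c$ so small that $CMa_{s+1}^k\rho^2\le1$ for large $k$, where $\rho=C_\varepsilon e^{\varepsilon k}a^{-k/2}$. Then every term with $j>s$ is at most $CM$. ∎

In this situation condition (1.1) lowers the multiplicity seen by the moments from $k$ to $s$, and in general no further.

*Remark 1.* Formula (1.2) also determines exponential rates exactly. For $1\le b<a$,

$$\lim_{k\to\infty}L\left(k,a^{-k/2},\lceil b^k\rceil\right)^{1/k}=\max_{j\ge1}\ b^j\min\{1,\ ja^{1-j}\}.$$

Indeed, the terms on the right decay geometrically, so we may let $k\to\infty$ and then $\varepsilon\to0$ in (1.2).

*Remark 2.* Among ranges of the form $M\le R^{-\theta_k}$, the exponent $2/(k-1)$ of Theorem A has the best order compatible with an absolute constant. If $k\theta_k\to\infty$, take $R=k^32^{-k/2}$ and $M=\lfloor R^{-\theta_k}\rfloor$. Then $L/M\to\infty$ by (1.4).

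In the range $M\le R^{-2/(k-1)}$ an absolute constant is possible. For large $k$ this follows from the first corollary if $M\ge4$, and from the second one with $a=1.9$ if $M=2,3$. The case $M=1$ is trivial, and Theorem A covers bounded $k$.

Our examples are products of nearly Gaussian integrals. Such products are familiar from the study of limit laws in a fixed chaos, see for instance [5]. The point here is that they are extremal under (1.1), and most of the work goes into proving this.

For that purpose we bound the injective norms of the derivatives of $Z_f$ with the exact exponential dependence on $k$. Estimates of such norms in [6] and [7], and for matrices in [3], have constants depending on the order. Our starting point is the entropy (PAC-Bayesian) argument of Aden-Ali [2]. Applied to one variable at a time, it gives a factor of order $j$ per variable for the $j$-th derivative, whereas the right factor is $\sqrt j$. We obtain this factor by moving the test vectors along a Brownian path and choosing their motion with a fixed point theorem.

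Section 2 contains the examples. In Section 3 the upper bounds are reduced to a result called the Derivative Estimate. This is proved in Section 4 by means of the Block Inequality. Section 5 lists what remains open.

## 2. Products of Gaussian variables. The lower bound.

**Proposition about products.** *Let $1\le j\le k$, $0<R\le1$, and let $\alpha>0$ satisfy $\alpha^2\le\min\{1,j^k(k^{-3}R)^{2(j-1)}\}$. There are kernels $f_n\in\mathcal S(k,R)$ with $V_1(f_n)=\alpha$ such that $Z_{f_n}$ tends to $\alpha\xi_1\cdots\xi_j$ in distribution.*

Since $E\xi^{2M}\ge M!\ge(M/e)^M$, this proposition and Fatou's lemma give the lower bound in (1.2). The choice $j=2$, $\alpha=1$, $R=k^32^{-k/2}$ with large $k$ shows that the base in (1.3) cannot be decreased.

*Proof.* Write $k=r_1+\dots+r_j$ with all $r_c\ge\lfloor k/j\rfloor$. Take orthonormal functions $\varphi_{c,\nu}\in L^2(\mu)$, $1\le c\le j$, $1\le\nu\le n$, and put

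$$u_c=n^{-1/2}\sum_{\nu=1}^n\varphi_{c,\nu}^{\otimes r_c}.$$

A colouring is a map $\chi:\{1,\dots,k\}\to\{1,\dots,j\}$ that takes the value $c$ exactly $r_c$ times. There are $N=k!/\prod r_c!$ colourings. The functions

$$f_\chi=\prod_{c=1}^j u_c(x_l,\ \chi(l)=c)$$

are orthonormal, so $f=N^{-1/2}\sum_\chi f_\chi$ is a symmetric kernel of norm $1$. By Itô's formula for multiple integrals,

$$Z_f=\prod_{c=1}^j\frac1{\sqrt{n\,r_c!}}\sum_{\nu=1}^nH_{r_c}\left(\int\varphi_{c,\nu}\,d\mu_W\right),$$

where $H_r$ is the monic Hermite polynomial. The factors are independent, and each tends to a standard normal variable as $n\to\infty$. It remains to show that $\alpha f\in\mathcal S(k,R)$ for large $n$.

Fix a partition $P$ with $s\ge2$ blocks. Call $\chi$ compatible if every colour class lies within one block, and let $\pi_P$ be the proportion of compatible colourings.

If $\chi$ is not compatible, then some colour class meets both a block $A$ and its complement. The operator with kernel $f_\chi$ between these two groups of variables is a tensor product of contractions, one of which has norm $n^{-1/2}$. Hence $V_P(f_\chi)\le n^{-1/2}$. Bounding the sum of the compatible terms by its $L^2$-norm, we get

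$$V_P(f)\le\sqrt{\pi_P}+\sqrt{N/n}.$$

So it suffices to prove that $\alpha^2\pi_P<R^{2(s-1)}$. This is clear for $s>j$, when $\pi_P=0$. Let $2\le s\le j$, and put

$$q=\lfloor k/j\rfloor-1,\qquad T_m=\frac{(mq)!}{(q!)^m}=\prod_{i=2}^m\binom{iq}q.$$

The factors of this product are non-decreasing, so $T_m\le T_j^{(m-1)/(j-1)}$ for $1\le m\le j$.

Choose a uniformly random colouring, and erase the colours of $q$ uniformly chosen points in each class. Every colour remains visible. Given the visible part, the $T_j$ possible completions are equally likely.

For a compatible completion, the visible part determines which colours belong to each block. If the $i$-th block has $m_i$ colours, then $m_i\ge1$ and $\sum m_i=j$. There are at most $\prod_iT_{m_i}\le T_j^{(j-s)/(j-1)}$ compatible completions. Therefore

$$\pi_P\le T_j^{-(s-1)/(j-1)}.$$

The number $T_j$ is the largest of at most $k^{j-1}$ multinomial coefficients with sum $j^{jq}\ge j^{k-2j}$. As $j^{2j}\le k^{4(j-1)}$, it follows that $T_j\ge j^kk^{-5(j-1)}$. Thus $\alpha^2<T_jR^{2(j-1)}$. Since $\alpha\le1$, we conclude that

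$$\alpha^2\pi_P\le(\alpha^2/T_j)^{(s-1)/(j-1)}<R^{2(s-1)}.\qquad∎$$

## 3. Reduction of the upper bounds to an estimate of derivatives.

By a tensor we mean an element of a tensor product of finite-dimensional Euclidean spaces. The factors will be called slots. The norms $V_P$ and $V_s$ are defined as before, with partitions of the slots. We write $|F|=V_1(F)$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$-norm of a random variable.

Let $g$ be a standard normal vector in $\mathbb R^n$. Its Wick powers are the symmetric tensors defined by

$$e^{\langle y,g\rangle-|y|^2/2}=\sum_{l\ge0}\frac1{l!}\langle y^{\otimes l},\,{:}g^{\otimes l}{:}\rangle.$$

If the first $l$ slots of $F$ are copies of $\mathbb R^n$, and $F$ is symmetric in them, put

$$W_lF=\frac1{\sqrt{l!}}\,F({:}g^{\otimes l}{:},\,\cdot\,).$$

This is a random tensor in the remaining slots, and $E|W_lF|^2=|F|^2$.

Projecting every variable of a kernel onto the same finite-dimensional subspace of $L^2(\mu)$ preserves its symmetry and increases none of the norms $V_P$. Such projections approximate the kernel in $L^2$. By Fatou's lemma it is therefore enough to prove the upper bound in (1.2) for a symmetric $f\in(\mathbb R^n)^{\otimes k}$. In this case $Z_f$ is the polynomial $Z(g)=W_kf$, and

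$$\nabla^jZ=\sqrt{k!/(k-j)!}\ W_{k-j}f. \tag{3.1}$$

**Derivative Estimate.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. If a symmetric tensor $f\in(\mathbb R^n)^{\otimes k}$ satisfies (1.1), then*

$$\|V_j(\nabla^jZ)\|_2\le j^{k/2}\left(C_\varepsilon e^{\varepsilon k}R\right)^{j-1},\qquad 2\le j\le k. \tag{3.2}$$

Moment bounds in terms of higher derivatives are known, see Adamczak and Wolff [1]. We need a version in which the derivatives of low order are replaced by the variance, with no loss depending on $k$.

We use Föllmer's theorem, in the form given in [8]. Suppose that a probability measure on $C([0,1],\mathbb R^n)$ has relative entropy $d<\infty$ with respect to the Wiener measure. Then under this measure the coordinate process equals $B_t+\int_0^tu_{t'}\,dt'$, where $B$ is a Brownian motion, $u$ is adapted, and $E\int_0^1|u_t|^2dt=2d$.

*Proof of the upper bound in (1.2) by means of the Derivative Estimate.* Let $b_j$ be the right-hand side of (3.2), so that $b_1=1$. Let $s$ be the largest $j\le k$ with $b_j\ge1$.

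Take $x>0$ such that $P(|Z|>x)=e^{-d}$ with $d<\infty$. We have $d>0$, since $Z$ is a polynomial with mean zero. Apply Föllmer's theorem to the Wiener measure conditioned on the event that the endpoint lies in $\{|Z|>x\}$.

Stop the drift when $\int_0^t|u|^2$ reaches $4d$, and divide it by $2\sqrt d$. This gives an adapted process $\bar u$ with $\int_0^1|\bar u_t|^2dt\le1$. Put $U=\int_0^1\bar u_t\,dt$, so that $|U|\le1$. By Markov's inequality no stopping occurs with probability at least $1/2$. Hence

$$E|Z(B_1+2\sqrt d\,U)|\ge x/2.$$

Let $\vartheta$ be the sign of $Z(B_1+2\sqrt d\,U)$, and consider the polynomial

$$\phi(\zeta)=E\,\vartheta Z(B_1+\zeta U)=\sum_{j=0}^kc_j\zeta^j.$$

Then $\phi(2\sqrt d)\ge x/2$. By Taylor's formula and (3.2), $|c_j|\le b_j/j!$ for $j\ge2$.

For real $\zeta$ put $\mathcal L=\exp\left(-\zeta\int\langle\bar u,dB\rangle-\frac{\zeta^2}2\int|\bar u|^2\right)$. By Girsanov's theorem $E\mathcal LZ(B_1+\zeta U)^2=|f|^2\le1$. Also $E\mathcal L^{-1}\le e^{\zeta^2}$. The Schwarz inequality yields $|\phi(\zeta)|\le e^{\zeta^2/2}$.

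Since $b_j<1$ for $j>s$, the polynomial $\sum_{j\le s}c_j\zeta^j$ is bounded on $[-\sqrt s,\sqrt s]$ by $e^{s/2}+e^{\sqrt s}\le2e^s$. By the extremal property of the Chebyshev polynomials it is bounded by $2e^s(2|\zeta|/\sqrt s)^s$ outside this interval. Consequently

$$x\le\Phi(d):=4e^s\left(1+(16d/s)^{s/2}\right)+2\sum_{j=s+1}^k\frac{b_j(4d)^{j/2}}{j!}.$$

The function $\Phi$ is strictly increasing, so $P(|Z|>\Phi(t))\le e^{-t}$ for all $t>0$. Thus $\|Z\|_{2M}\le\|\Phi(\mathcal E)\|_{2M}$, where $\mathcal E$ is a standard exponential variable. As $\|\mathcal E^{j/2}\|_{2M}\le(jM)^{j/2}$ and $j^{j/2}\le j!$, we obtain

$$\|Z\|_{2M}\le8e^s(16M)^{s/2}+2\sum_{j>s}b_j(4M)^{j/2}\le10\max_j\,(16e^2M)^{j/2}\min\{1,b_j\}.$$

Squaring gives the upper bound with $C=1600e^2$. ∎

*Proof of (1.3) by means of the Derivative Estimate.* This is the second order Poincaré argument of Chatterjee [4]. In finite dimension we use two known inequalities:

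$$d_{TV}(Z,\xi)\le2E\left|1-|\nabla Z|^2/k\right|,\qquad E|\psi(g)-E\psi(g)|\le\sqrt{\pi/2}\,E|\nabla\psi(g)|.$$

The first is due to Nourdin and Peccati [11]. For the second, valid for every polynomial $\psi$, see [12]. Take $\psi=|\nabla Z|^2$. Then $E\psi=k|f|^2$ and $|\nabla\psi|\le2V_2(\nabla^2Z)|\nabla Z|$. Hence

$$d_{TV}(Z,\xi)\le2(1-|f|^2)+6k^{-1/2}\|V_2(\nabla^2Z)\|_2.$$

Apply this and (3.2) to the finite-dimensional projections of the kernel. The result follows, because the total variation distance is lower semicontinuous under convergence in distribution. ∎

## 4. The proof of the Derivative Estimate.

We need two standard tools. The first is the entropy inequality

$$\int\psi\,d\nu\le\operatorname{Ent}(\nu\,|\,\nu_0)+\log\int e^\psi\,d\nu_0 \tag{4.1}$$

for probability measures $\nu$ and $\nu_0$.

The second is a decoupling inequality. Let $l=l_1+\dots+l_N$ with $l_i\ge1$, and let the operations $W^{(i)}$ be defined with independent vectors $g_i$. Then

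$$\|V_P(W_lF)\|_2\le\prod_{i=1}^N\left(e\sqrt{l_i}\right)^{1/2}\left\|V_P\left(W^{(N)}_{l_N}\cdots W^{(1)}_{l_1}F\right)\right\|_2. \tag{4.2}$$

To see this, put $g=\sum\sqrt{l_i/l}\,g_i$. The generating function of the Wick powers shows that the conditional expectation of the tensor on the right, given $g$, is $\sqrt\varpi\,W_lF$ with $\varpi=l!\prod(l_i/l)^{l_i}/l_i!$. Stirling's bounds give $\varpi\ge\prod(e\sqrt{l_i})^{-1}$, and Jensen's inequality gives (4.2).

A positive, non-increasing, log-concave sequence $v_1,v_2,\dots$ will be called a *profile*. The next lemma is essentially Theorem 1.2 of [2], iterated. We include the proof, since it is the model for a finer argument below.

**Lemma.** *Let $v$ be a profile. Let $F$ be a random tensor, independent of $g$ and symmetric in its first $l$ slots, with $\|V_Q(F)\|_2\le v_{|Q|}$ for all partitions $Q$. Then for every partition $P$ of the remaining slots into $j\ge1$ blocks*

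$$\|V_P(W_lF)\|_2\le\left(4(j+l)\right)^lv_j. \tag{4.3}$$

*Proof.* First let $l=1$ and fix $F$. For $I\subset\{1,\dots,j\}$ let $P_I$ be the partition obtained by joining the first slot and the blocks of $P$ indexed by $I$ into one block. Then $|P_I|=j+1-|I|$.

Put $\Gamma(y)=F(\cdot,y_1,\dots,y_j)$, where $y_i$ belongs to the space of the $i$-th block. Let $z_i$ be unit vectors and $\eta_i$ independent standard normal vectors in these spaces. Apply (4.1) to the laws of $z+\sigma\eta$ and $\sigma\eta$, with $\psi(y)=\lambda\langle g,\Gamma(y)\rangle-\lambda^2|\Gamma(y)|^2/2$. By multilinearity,

$$\lambda\langle g,\Gamma(z)\rangle\le\frac{\lambda^2}2\sum_I\sigma^{2|I|}V_{P_I}(F)^2+\frac j{2\sigma^2}+\log\int e^\psi d\nu_0.$$

The last term does not depend on $z$, and its expectation is at most $0$. Take the supremum in $z$, then the expectation, and optimize in $\lambda>0$. The variance of $V_P(W_1F)$ is at most $V_{P_\emptyset}(F)^2$ by the Poincaré inequality. Hence

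$$EV_P(W_1F)^2\le V_{P_\emptyset}(F)^2+j\sum_I\sigma^{2|I|-2}V_{P_I}(F)^2.$$

Put $\theta=v_{j+1}/v_j\le1$. Log-concavity gives $v_i\le v_j\theta^{i-j}$ for all $i$. Choosing $\sigma^2=\theta^2/j$ and averaging over $F$, we get the bound $(1+ej^2)v_j^2\le(2jv_j)^2$.

This step uses only partitions with at most $j+1$ blocks. By induction, inserting $l$ independent normal vectors costs at most the factor $(2(j+l))^l$. Now apply (4.2) with all $l_i=1$. ∎

The Lemma is too weak for (3.2). The following result has the right main term, and its error term is small if the profile is strongly concave at $j$.

Consider a tensor $F\in(\mathbb R^n)^{\otimes m}\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_j$ that is symmetric in its first $m$ slots. For a vector $r=(r_1,\dots,r_j)$ of non-negative integers write $|r|=\sum r_i$. If $|r|=m$, let $P(r)$ be a partition whose $i$-th block consists of the slot $\mathcal H_i$ and $r_i$ of the first $m$ slots.

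**Block Inequality.** *Let $m,j\ge2$, let $F$ be a non-random tensor as above, and let $v$ be a profile with $V_s(F)\le v_s$ for all $1\le s\le m+j$. Then*

$$\|V_j(W_mF)\|_2\le4(jm)^{j/2}\,j^{m/2}\sum_{|r|=m}V_{P(r)}(F)+K(m,j)\sqrt{v_{j-1}v_{j+1}}, \tag{4.4}$$

*where $K(m,j)$ depends only on $m$ and $j$.*

The profile $R^{j-1}$ of (1.1) is geometric, so at first the error term is not small. But the bound we aim for after $t$ variables is about $j^{t/2}R^{j-1}$, and this becomes more concave as $t$ grows. This is why the induction closes.

*Proof of the Derivative Estimate by means of the Block Inequality.* Fix $\varepsilon>0$ and put

$$\gamma_j=\sqrt j\,e^{\varepsilon(j-1)},\qquad v_j(t)=\min\{1,\ \gamma_j^tR^{j-1}\}.$$

For $t\ge0$ the sequence $v(t)$ is log-concave and has its maximum at $j=1$, so it is a profile. Choose $m\ge2$, depending only on $\varepsilon$, such that

$$m^8\le e^{\varepsilon m},\qquad 8j\le\gamma_j\quad\text{for all }j>m.$$

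Say that a random symmetric tensor $F$ has type $t$ if $\|V_Q(F)\|_2\le v_{|Q|}(t)$ for all $Q$. We claim that there is a $t_0=t_0(\varepsilon)$ with the following property. If $F$ has type $t\ge t_0$, has more than $m$ slots and is independent of $g$, then $W_mF$ has type $t+m$.

Let $P$ be a partition of the slots of $W_mF$ into $j$ blocks. If $v_j(t+m)=1$, the required bound follows from $E|W_mF|^2=E|F|^2\le1$. Otherwise $j\ge2$, $v_j(t)=\gamma_j^tR^{j-1}$, and we must show that

$$\|V_P(W_mF)\|_2\le\gamma_j^mv_j(t).$$

For $j>m$ this follows from (4.3).

Let $2\le j\le m$, and regard each block of $P$ as a single slot. Put $\Lambda=\sum_QV_Q(F)/v_{|Q|}(t)$, where $Q$ runs over the partitions of the resulting $m+j$ slots of $F$. Then $\|\Lambda\|_2$ is bounded by a function of $m$. Moreover,

$$v_{j-1}(t)v_{j+1}(t)\le(1-j^{-2})^{t/2}v_j(t)^2.$$

Apply (4.4) conditionally on $F$ with the profile $\Lambda v(t)$, and use Minkowski's inequality. We get

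$$\|V_P(W_mF)\|_2\le\left[4m^j(m+1)^jj^{m/2}+K'(m)(1-m^{-2})^{t/4}\right]v_j(t).$$

For $t\ge t_0$ the second term in the bracket is at most $1$. The bracket is then at most $m^{4j}j^{m/2}\le m^{8(j-1)}j^{m/2}\le\gamma_j^m$. The claim is proved.

Now let $f$ satisfy (1.1), and write $k-j=l_0+Nm$ with $0\le l_0<m$. Enlarge $t_0$ so that $(4(s+m))^m\le\gamma_s^{t_0}$ for all $s\ge2$. By (4.3) and the bound $E|W_{l_0}f|^2\le1$, the tensor $W_{l_0}f$ has type $t_0$.

Apply the claim $N$ times, and then use (3.1) and (4.2). Each factor in (4.2) is at most $e^{\varepsilon m}$. Therefore

$$\|V_j(\nabla^jZ)\|_2\le k^{j/2}e^{\varepsilon(k+m)}\gamma_j^{k+t_0}R^{j-1}\le j^{k/2}\left(k\,2^{t_0/2}e^{\varepsilon(2k+m+t_0)}R\right)^{j-1}.$$

This is (3.2) with $3\varepsilon$ in place of $\varepsilon$. ∎

*Proof of the Block Inequality.* By homogeneity assume that $v_j=1$. Put

$$\tau=\sqrt{v_{j-1}v_{j+1}}\le1,\qquad\sigma=\tau/v_{j-1}\le\tau.$$

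Then $v_{j+1}=\sigma\tau$, and log-concavity gives $v_{j+1-i}\le v_{j-1}^{i-1}$ for $2\le i\le j$. Hence

$$\sigma^{i-1}v_{j+1-i}\le\tau\quad\text{for }0\le i\le j,\ i\ne1. \tag{4.5}$$

Below, $K$ and $K_0$ denote constants that depend only on $m$ and $j$.

*Step 1. Moving test vectors.* Let $B$ be a Brownian motion in $\mathbb R^n$. Put $X_t^0=F$ and

$$X_t^l=\int_0^tX_{t'}^{l-1}(dB_{t'},\,\cdot\,),\qquad1\le l\le m.$$

The tensor $X_t^l$ has the law of $t^{l/2}W_lF/\sqrt{l!}$.

Consider families $x=(x_{i,q})$ with $x_{i,q}\in(\mathbb R^n)^{\otimes q}\otimes\mathcal H_i$, $1\le i\le j$, $0\le q\le m$. Write $x^r=x_{1,r_1}\otimes\dots\otimes x_{j,r_j}$, and define

$$G_t(x)=\sum_{|r|\le m}\langle X_t^{m-|r|},x^r\rangle,\qquad\Gamma_t(x)=\sum_{|r|<m}X_t^{m-1-|r|}(\,\cdot\,,x^r)\in\mathbb R^n.$$

By symmetry, the order in which the slots $\mathbb R^n$ are filled does not matter. Both expressions are multilinear in the $j$ vectors $(x_{i,q})_{0\le q\le m}$. For fixed $x$ we have $dG_t(x)=\langle\Gamma_t(x),dB_t\rangle$.

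Let $\partial_{i,q}$ be the derivative with respect to $x_{i,q}$. Comparing the two sums term by term gives the identity on which the proof rests:

$$|\partial_{i,q}\Gamma_t(x)|=|\partial_{i,q+1}G_t(x)|\quad\text{for }q<m,\qquad\partial_{i,m}\Gamma_t=0. \tag{4.6}$$

Put

$$A=\sqrt{jm},\qquad\kappa=1+\frac1m,\qquad w_q(t)=\frac{\kappa^q(1-t)^q}{q!}.$$

Then $j+A^2=\kappa A^2$, and $\int_t^1\kappa w_{q-1}=w_q(t)$ for $q\ge1$.

A *control* $(z,h)$ consists of unit vectors $z_i\in\mathcal H_i$ and functions $h_{i,q}\in L^2([0,1],(\mathbb R^n)^{\otimes q}\otimes\mathcal H_i)$, $1\le q\le m$, with total $L^2$-norm $|h|\le A$. It defines the path

$$x_{i,0}(t)=z_i,\qquad x_{i,q}(t)=\int_t^1\sqrt{\kappa w_{q-1}(t')}\,h_{i,q}(t')\,dt'\quad(q\ge1), \tag{4.7}$$

which satisfies $|x_{i,q}(t)|\le A\sqrt{w_q(t)}$. Define $\Xi=\Xi(z,h)$, an element of the same $L^2$-space as $h$, by

$$\Xi_{i,q}(t)=\sqrt{w_{q-1}(t)}\ \partial_{i,q}G_t(x(t)),$$

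and put

$$J(z,h)=G_1(x(1))-G_0(x(0))+\sqrt\kappa\,\langle\Xi,h\rangle. \tag{4.8}$$

For every path of $B$ this is a continuous function of the control. For a fixed non-random control, Itô's product rule shows that almost surely

$$J(z,h)=\int_0^1\langle\Gamma_t(x(t)),dB_t\rangle.$$

At time $1$ we have $G_1(x(1))=\langle X_1^m,z_1\otimes\dots\otimes z_j\rangle$. At time $0$ only the terms with $|r|=m$ survive. Since $\kappa^m\le e$ and $\prod_i(1/r_i!)\le j^m/m!$,

$$G_0(x(0))\le\sqrt e\,A^j\left(\frac{j^m}{m!}\right)^{1/2}\sum_{|r|=m}V_{P(r)}(F). \tag{4.9}$$

*Step 2. A bound for all controls at once.* Let $\eta$ be the Gaussian path obtained from (4.7) by replacing the $z_i$ with standard normal vectors and the $h_{i,q}$ with white noises. All of these are independent of each other and of $B$. The components $\eta_{i,q}(t)$ are independent, with covariance $w_q(t)$ times the identity.

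Let $\nu_0$ and $\nu$ be the laws of $\sigma\eta$ and $x+\sigma\eta$. By the Cameron–Martin formula,

$$\operatorname{Ent}(\nu\,|\,\nu_0)\le\frac{j+|h|^2}{2\sigma^2}\le\frac{\kappa A^2}{2\sigma^2}.$$

By multilinearity the average of $\Gamma_t(x(t)+\sigma\eta(t))$ over $\eta$ is $\Gamma_t(x(t))$. Likewise

$$\int_0^1E_\eta|\Gamma_t(x(t)+\sigma\eta(t))|^2dt=\sum_{I\subset\{1,\dots,j\}}\sigma^{2|I|}S_I,$$

where

$$S_I=\int_0^1\sum_{(q_i)_{i\in I}}\ \prod_{i\in I}w_{q_i}(t)\ \Big|\Big(\prod_{i\in I}\partial_{i,q_i}\Big)\Gamma_t(x(t))\Big|^2dt.$$

Identity (4.6) says that $\sum_{|I|=1}S_I=|\Xi|^2$.

For $u>0$ put $\lambda=\sqrt\kappa A/(u\sigma^2)$. Apply (4.1) to a jointly measurable version of

$$\psi(y)=\lambda\int_0^1\langle\Gamma_t(y(t)),dB_t\rangle-\frac{\lambda^2}2\int_0^1|\Gamma_t(y(t))|^2dt.$$

The random variable $\mathcal M_u=\int e^\psi d\nu_0$ does not depend on the control. It satisfies $E\mathcal M_u\le1$, because $e^{\psi(y)}$ is the terminal value of an exponential supermartingale for each $y$. By the stochastic Fubini theorem we obtain, almost surely,

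$$J\le\frac{\sqrt\kappa A}{2u}\Big(|\Xi|^2+u^2+\sum_{|I|\ne1}\sigma^{2|I|-2}S_I\Big)+\frac{u\sigma^2}{\sqrt\kappa A}\log\mathcal M_u. \tag{4.10}$$

The controls form a separable metric space, and both sides are continuous on it. So for each $u$, almost surely (4.10) holds for all controls.

*Step 3. The error terms.* Put $p_0=(2\cdot3^{m/2})^{-4}$. By the Lemma and Markov's inequality, outside an event of probability $p_0/2$,

$$\int_0^1V_Q(X_t^l)^2dt\le Kv_{|Q|}^2\quad\text{for all }l\text{ and }Q.$$

Consider the derivative of $\Gamma_t$ in the definition of $S_I$. It is a sum of at most $K$ terms. Each arises from some $X_t^l$ by inserting $j-|I|$ tensors of norm at most $K$ into disjoint groups of slots and leaving the other slots free. The Euclidean norm of such a term is at most $KV_Q(X_t^l)$ for a partition with $|Q|=j+1-|I|$.

Thus $S_I\le Kv_{j+1-|I|}^2$ for all controls. Together with (4.5) this gives

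$$|\Xi|\le K_0,\qquad\sum_{|I|\ne1}\sigma^{2|I|-2}S_I\le K\tau^2.$$

Let $u$ run over the multiples of $\tau$ in $(0,K_0+1]$. Outside a further event of probability $p_0/2$ we have $\mathcal M_u\le K/\tau$ for all these $u$. Given a control, choose one of them with $|\Xi|\le u\le|\Xi|+\tau$. As $\sigma\le\tau\le u$, inequality (4.10) shows that with probability at least $1-p_0$

$$J(z,h)\le\sqrt\kappa\,A\,|\Xi(z,h)|+K\tau\quad\text{for all controls}. \tag{4.11}$$

*Step 4. The choice of the control.* Fix a path of $B$ for which (4.11) holds. Choose $z$ so that $G_1(x(1))=V_j(X_1^m)$, and consider the map

$$h\longmapsto\frac{A\,\Xi(z,h)}{\max\{|\Xi(z,h)|,\tau\}}$$

of the ball $\{|h|\le A\}$ into itself. By the Arzelà–Ascoli theorem the paths (4.7) form a relatively compact set in the supremum norm. Also $\Xi$ depends continuously on the path. So this map is continuous and has relatively compact range.

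By Schauder's theorem it has a fixed point $h$, and for this point $\langle\Xi,h\rangle\ge A(|\Xi|-\tau)$. Thus the main term of (4.11) cancels against the last term of (4.8), and

$$V_j(X_1^m)\le G_0(x(0))+K\tau.$$

In view of (4.9), the variable $Y=V_j(W_mF)$ satisfies, with probability at least $1-p_0$,

$$Y\le y_0:=\sqrt e\,A^jj^{m/2}\sum_{|r|=m}V_{P(r)}(F)+K\tau.$$

Hypercontractivity for the norm of a vector-valued chaos of order $m$ gives $\|Y\|_4\le3^{m/2}\|Y\|_2$. Hence

$$\|Y\|_2\le y_0+p_0^{1/4}\|Y\|_4\le y_0+\tfrac12\|Y\|_2.$$

So $\|Y\|_2\le2y_0$, which proves (4.4). ∎

## 5. On the remaining questions.

The two sides of (1.2) differ by a subexponential factor in $R$. For this reason we do not determine what happens at the critical values $a=a_s$, and the upper bound is not informative when $R$ is only polynomially small in $k$. The lower bound loses only a power of $k$. It is natural to ask whether $C_\varepsilon e^{\varepsilon k}$ can also be replaced by a power of $k$.

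The examples rely on the symmetry of the kernel. A single factorization of $Z_f$ is spread over exponentially many partitions of the variables, so that each norm $V_P$ sees only a small part of it. The argument of Section 2 does not apply directly to multilinear forms in $k$ independent Gaussian vectors, with condition (1.1) imposed on their non-symmetric coefficient array. We do not know the range in which such forms satisfy a Gaussian moment bound with an absolute constant.
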